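\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\widetilde X}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}

\begin{document}

\title{How well conditioned can a square random matrix\\ with $k$-wise independent rows be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times n$ matrix with i.i.d.\ rows, $n\ge2$, has a condition number $\kappa$ of infinite mean. We study identically distributed rows which are only $k$-wise independent, $2\le k\le n$. For every law and every dimension we prove that $\Prob(\kappa\le t)\le62(t/k)^{1/3}$, so that $\kappa$ is typically at least of order $k$. Conversely, for each fixed $k$ and all large $n$, we construct $k$-wise independent standard gaussian rows with $\E[\kappa]<2(k+7)/\pi$. For gaussian rows, the slope $2/\pi$ is optimal among the bounds that hold with probability tending to one. In fixed dimension, the least singular value is below $\epsilon$ with probability at least of order $\epsilon^{n-k+1}$, and this order is attained. In particular, $(n-1)$-wise independence is compatible with a finite expected condition number.
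\end{abstract}

\section{Introduction}

In 1988 Edelman \cite{Ede} showed that an $n\times n$ matrix $\X$ with independent standard gaussian entries has least singular value $\smin(\X)$ of order $n^{-1/2}$ and condition number $\kappa(\X)$ of order $n$. In the same year Kostlan \cite{Kos} found that $\kappa(\X)$ is not integrable. The order of its tail was later determined by Chen and Dongarra \cite{CD}.

Other laws do not avoid this ill conditioning. For centered i.i.d.\ entries of unit variance, Rudelson and Vershynin \cite{RV} proved that $\smin(\X)=O(n^{-1/2})$ in probability under a fourth moment condition, which Tatarko \cite{Tat} removed. Tao and Vu \cite{TV} obtained Edelman's limit law under a higher moment condition. Recently Polavarapu and Fernandez \cite{PF} bounded the intermediate singular values under second moment and anti-concentration assumptions.

Gregoratti and Maran \cite{GM} dispensed with all assumptions on the law. They proved that i.i.d.\ rows, in any dimension $n\ge2$, force
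\begin{equation}\label{GM}
\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\X)<\epsilon\big)}{\epsilon}>0,\qquad\qquad\E\big[\kappa(\X)\big]=+\infty,
\end{equation}
and they asked how much their hypothesis can be weakened. Their examples show that the identical distribution of the rows cannot simply be dropped.

Here we keep that half of the hypothesis and weaken the other one: we only require that any $k$ rows be independent. For $k=1$ there is no obstruction, since a Haar orthogonal matrix has $\kappa=1$, while $k=n$ is the setting of \eqref{GM}. For $2\le k\le n$ we obtain the following results.
\begin{itemize}
\item For every law of the rows and every $t>0$,
$$\Prob\big(\kappa(\X)\le t\big)\le62\,(t/k)^{1/3}.$$
Hence $\E[\kappa(\X)]\ge ck$ with an absolute constant $c>0$ (Theorem \ref{main}).
\item For every $k$ and every $n\ge n_0(k)$ there are $k$-wise independent standard gaussian rows such that
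$$\E\big[\kappa(\X)\big]<\frac2\pi(k+7).$$
The same bound holds for $\kappa(\X)$ itself with probability tending to one as $n\to\infty$ (Theorem \ref{example}). With standard gaussian rows, no number below $\frac2\pi(k-2)$ has the latter property (Proposition \ref{slope}).
\item For every law of the rows,
$$\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\X)<\epsilon\big)}{\epsilon^{n-k+1}}>0,\qquad\qquad\E\big[\kappa(\X)^{n-k+1}\big]=+\infty$$
(Theorem \ref{lsv}). For each $k<n$, an example with standard gaussian rows shows that neither exponent can be lowered (Theorem \ref{lsvex}).
\end{itemize}
By the last item, both conclusions in \eqref{GM} can fail for a matrix in which any $n-1$ rows are independent standard gaussian vectors. By the first two, in high dimension the smallest possible mean condition number is of order $k$. Thus the unavoidable part of the ill conditioning is governed by the amount of independence rather than by the size of the matrix.

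We do not know of earlier bounds of this kind for $k$-wise independent rows. The works quoted above use mutual independence. The method of moments gives a lower bound of order $k$ for gaussian rows when $k$ is fixed and $n\to\infty$, and this is how we prove Proposition \ref{slope}. In Theorem \ref{main}, however, the rows need not have any moment, and $k$ can be as large as $n$.

Several of our tools adapt known ideas. The analogous question for random graphs was studied by Alon and Nussboim \cite{AN}. Enclosing a function between two functions of low order is the usual way to exploit limited independence \cite{Baz,BGP}; we build such functions through a commutator estimate modelled on the IMS localization formula \cite{CFKS}. The link between $k$-wise independence and the classical moment problem appears in \cite{BGP}. Corrections that turn approximate marginals into exact ones are given in \cite{AGM} for bits and in \cite{GKZ} for bounded densities. Rotationally invariant ensembles whose different spectra are hard to distinguish at low degree are used in \cite{BHJK}.

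\section{Notations}

We write $|x|$ for the euclidean norm of a vector, and $\|A\|=\smax(A)$ and $\|A\|_F$ for the operator and Frobenius norms of a matrix. If $A$ is $j\times l$ with $j\le l$, then $\smin(A)=\min_{|z|=1}|A^Tz|$. For a square matrix with singular values $\sigma_1(A),\ldots,\sigma_n(A)$ we set $\kappa(A)=\smax(A)/\smin(A)$, with $\kappa(A)=+\infty$ when $A$ is singular. The order of symmetric matrices is denoted by $\preceq$.

The rows of $\X$ are $X_1,\ldots,X_n$, and in formulas they are treated as column vectors. For $S\subseteq\{1,\ldots,n\}$, $A_S$ is the submatrix formed by the rows in $S$. The \emph{$S$-marginal} of a measure on $\R^{n\times n}$ is its image under $A\mapsto A_S$. A function of the matrix has \emph{order at most $j$} if it is a finite sum of functions, each depending on at most $j$ rows. Finally, $\gamma$ is the law of an $n\times n$ matrix with independent standard gaussian entries.

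\section{The soft count}

We detect small singular values through a smoothed counting function.

\begin{defin}
For $A\in\R^{n\times n}$ and $\eta>0$, the \emph{soft count} of $A$ at scale $\eta$ is
$$N_\eta(A)=25+\sum_{j=1}^n\frac{\eta^2}{\sigma_j(A)^2+\eta^2}=25+\tr\big(I+\eta^{-2}A^TA\big)^{-1}.$$
\end{defin}

The constant $25$ limits the relative effect of a single row. Indeed, by interlacing, if $\varphi$ is non-increasing with values in $[0,1]$, then adding a term $xx^T$ to $A^TA$ lowers $\tr\varphi(A^TA)$ by an amount in $[0,1]$.

For $\eta$ below $\smin(A)$, the sum in the definition grows quadratically with $\eta$. With i.i.d.\ rows, instead, the average growth of the soft count is at most linear.

\begin{thm}\label{growth}
Let $\X$ have i.i.d.\ rows, $n\ge2$. Then
$$\E\left[\frac{N_\theta(\X)}{N_\eta(\X)}\right]\le\frac\theta\eta,\qquad\forall\,0<\eta\le\theta.$$
\end{thm}

\begin{proof}
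Fix $\theta$, call $g(\eta)$ the left hand side, and put
$$Y=(I+\eta^{-2}\X^T\X)^{-1},\qquad w=N_\theta/N_\eta^2.$$
Differentiation gives $-\eta g'(\eta)=2\,\E[w\tr(Y-Y^2)]$. We shall prove that
\begin{equation}\label{key}
\E\big[w\tr(Y-Y^2)\big]\le\E\big[w(\tr Y^2+19)\big].
\end{equation}
It follows that $-\eta g'(\eta)\le\E[w(\tr Y+19)]\le g(\eta)$. So $\eta g(\eta)$ is non-decreasing, and the theorem follows from $g(\theta)=1$.

In proving \eqref{key} we may rescale so that $\eta=1$. For $j=0,1,2$, keep the first $j$ rows and the rows $X_3,\ldots,X_n$, and replace the others by zero. Let $Y_j,w_j,T_j$ be the resulting values of $Y,w,N_1$. Then $25\le T_2\le T_1\le T_0\le T_2+2$. The three values of $N_\theta$ are ordered in the same way, differ by at most $2$, and are at least $T_2$. Therefore
\begin{equation}\label{weights}
w_i\le(1+2/T_2)^2\,w_j\le(1+5/T_0)\,w_j,\qquad i,j\in\{0,1,2\}.
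\end{equation}

Let $\E'$ denote expectation given $X_3,\ldots,X_n$, and set
$$q_{ij}=X_i^TY_0X_j,\qquad M=\E'\left[\frac{Y_0^{1/2}X_1X_1^TY_0^{1/2}}{(1+q_{11})^2}\right],\qquad P=(I+\X\X^T)^{-1}.$$
By the Schur complement formula, the upper left $2\times2$ block of $P$ is the inverse of $I+(q_{ij})_{i,j\le2}$. Since $X_1$ and $X_2$ are i.i.d.\ under $\E'$,
$$\|M\|_F^2=\E'\left[\frac{q_{12}^2}{(1+q_{11})^2(1+q_{22})^2}\right]\le\E'\big[P_{12}^2\big].$$
Moreover $Y_1X_1=Y_0X_1/(1+q_{11})$, so that
\begin{equation}\label{amgm}
(n-1)\,\E'|Y_1X_1|^2=(n-1)\tr(MY_0)\le\tfrac12\Big((n-1)^2\,\E'\big[P_{12}^2\big]+\tr Y_0^2\Big).
\end{equation}

Multiply \eqref{amgm} by $(1+5/T_0)w_0$ and take expectations. This factor depends only on $X_3,\ldots,X_n$, and by \eqref{weights} it lies between $w_1$ and $(1+11/T_2)w_2$. On the left we use $\sum_{i\ne2}|Y_1X_i|^2=\tr(Y_1-Y_1^2)$ and the symmetry among the rows other than $X_2$. On the right we use the symmetry among all rows, together with $\sum_{i\ne j}P_{ij}^2\le\tr P^2=\tr Y_2^2$ and $\tr Y_0^2\le\tr Y_2^2+2$. We get
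$$\E\big[w_1\tr(Y_1-Y_1^2)\big]\le\E\big[(1+11/T_2)\,w_2\,(\tr Y_2^2+1)\big]\le\E\big[w_2(\tr Y_2^2+12)\big].$$
Finally, $\tr(Y_2-Y_2^2)\le\tr(Y_1-Y_1^2)+1$ and $\tr(Y_1-Y_1^2)\le T_0$. Hence, by \eqref{weights},
$$w_2\tr(Y_2-Y_2^2)\le w_1\tr(Y_1-Y_1^2)+5w_1+w_2\le w_1\tr(Y_1-Y_1^2)+7w_2,$$
which gives \eqref{key}.
\end{proof}

\section{$k$-wise independent random vectors}

\begin{assu}\label{A}
The random vectors $X_1,\ldots,X_n$ in $\R^n$ have a common law $\mu$, and any $k$ of them are independent, where $2\le k\le n$.
\end{assu}

We write $\E_0$ for the expectation under which the rows are i.i.d.\ with law $\mu$. Under Assumption \ref{A}, $\E$ and $\E_0$ agree on every function of order at most $k$ with integrable summands.

\subsection{Comparison with the i.i.d.\ case}

The next theorem extends this agreement, approximately, to resolvents. The error depends neither on the dimensions nor on the supremum of $b$.

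\begin{thm}\label{compare}
Let Assumption \ref{A} hold. Let $b:\R^n\to\R^{l\times d}$ be bounded and Borel, put $b_i=b(X_i)$, and suppose that $\sum_i\E[b_i^Tb_i]\preceq L^2I$. For a fixed $v\in\R^d\setminus\{0\}$ let
$$Q=v^T\Big(I+\sum_{i=1}^nb_i^Tb_i\Big)^{-1}v,\qquad u=\frac{2L}k.$$
Then
$$\big|\E[\log Q]-\E_0[\log Q]\big|\le u+u^2,\qquad\E[1/Q]\le(1+u+u^2)\,\E_0[1/Q].$$
\end{thm}

\begin{proof}
In this proof, the norm $\|\cdot\|$ of a function is that of $L^2(\mu^{\otimes n})$. Let $B$ be the matrix obtained by stacking $b_1,\ldots,b_n$. We proceed in two steps.

\emph{1. A truncation that almost commutes with $B$.} Let $\mathsf E_i$ integrate the $i$-th row against $\mu$. Every bounded Borel function, scalar or vector valued, has the Hoeffding decomposition
$$f=\sum_Sf_S,\qquad f_S=\prod_{i\in S}(1-\mathsf E_i)\prod_{i\notin S}\mathsf E_i\,f.$$
Its terms are defined everywhere and are orthogonal in $L^2(\mu^{\otimes n})$, and $f_S$ depends only on the rows in $S$. Put $m=\lceil k/2\rceil$ and $\chi(j)=\max(1-j/m,0)$, and define
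$$Jf=\sum_S\chi(|S|)f_S,\qquad J_if=\sum_S\chi(|S\cup\{i\}|)f_S,$$
$$Df=\sum_S\big(\chi(|S|)-\chi(|S|+1)\big)f_S.$$
The operators $J$ and $J_i$ are self-adjoint contractions. Moreover $J1=1$, $\|D\|\le1/m$ and $J-J_i=\mathsf E_iD$. Since $J_i$ acts only on the rows other than the $i$-th, it commutes with multiplication by $b_i$. Writing $\widetilde J=J_1\oplus\cdots\oplus J_n$ and $(Rf)_i=b_i\,\mathsf E_iDf$, we obtain the first of the identities
\begin{equation}\label{comm}
BJ=\widetilde JB+R,\qquad B^T\widetilde J=JB^T-R^*,
\end{equation}
and the second is its adjoint. Let $\Sigma=\E[b_1^Tb_1]$. As $\mathsf E_iDf$ does not depend on the $i$-th row, Jensen's inequality gives
$$\|Rf\|^2=\sum_i\|\Sigma^{1/2}\mathsf E_iDf\|^2\le n\|\Sigma^{1/2}Df\|^2\le u^2\|f\|^2.$$

\emph{2. Two minimum problems.} Fix $r>0$ and put $a=v/\sqrt r$. Completing squares, we have at every point
\begin{align}
\frac r{r+Q}&=\min_y\Big\{(1-a^Ty)^2+|By|^2+|y|^2\Big\},\label{min1}\\
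\frac Q{r+Q}&=\min_{s,z}\Big\{(1-s)^2+|sa-B^Tz|^2+|z|^2\Big\}.\label{min2}
\end{align}
The minimizers are $s=r/(r+Q)$, $y=s(I+B^TB)^{-1}a$ and $z=By$. They are bounded Borel functions of the rows. In both problems, the last two terms add up to $\omega=rQ/(r+Q)^2$ at the minimizer.

Use $Jy$ as a competitor in \eqref{min1}. The resulting expression has order at most $2m-1\le k$, so its expectation can be computed with $\E_0$. By \eqref{comm},
\begin{align*}
\E\Big[\frac r{r+Q}\Big]&\le\|J(1-a^Ty)\|^2+\|\widetilde JBy+Ry\|^2+\|Jy\|^2\\
&\le\E_0\Big[\frac r{r+Q}\Big]+2u\|By\|\,\|y\|+u^2\|y\|^2\le\E_0\Big[\frac r{r+Q}\Big]+(u+u^2)\,\E_0[\omega].
\end{align*}
Now use $(Js,\widetilde Jz)$ as a competitor in \eqref{min2}. The order is again at most $k$, and
$$(Js)a-B^T\widetilde Jz=J(sa-B^Tz)+R^*z.$$
So the same computation bounds $\E[Q/(r+Q)]$ by $\E_0[Q/(r+Q)]+(u+u^2)\,\E_0[\omega]$. The left hand sides of \eqref{min1} and \eqref{min2} add up to one, and therefore
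$$\left|\E\Big[\frac1{r+Q}\Big]-\E_0\Big[\frac1{r+Q}\Big]\right|\le(u+u^2)\,\E_0\Big[\frac Q{(r+Q)^2}\Big].$$
Note that $Q$ is bounded away from $0$ and $\infty$. Letting $r\to0$ gives the second claim. The first follows by integrating in $r$, because
$$\int_0^\infty\Big(\frac1{r+1}-\frac1{r+Q}\Big)dr=\log Q,\qquad\int_0^\infty\frac{Q\,dr}{(r+Q)^2}=1.\qedhere$$
\end{proof}

\subsection{Removing an event}

Our examples rest on the following fact. An event that stays very unlikely whatever $k$ rows are revealed can be removed without changing the law of any $k$ rows. From now on $\Lambda=(3n)^k$.

\begin{lem}\label{remove}
Let $E\subseteq\R^{n\times n}$ be a Borel set such that $\gamma(E\mid A_S)\le\delta\le1/(2\Lambda)$ a.s.\ for all $|S|\le k$. For every bounded Borel $f$ there is a bounded $f'$ such that $f\gamma$ and $f'\gamma$ have the same $S$-marginals for all $|S|\le k$, and
$$f'=0\ \text{ on }E,\qquad|f'-f|\le2\Lambda\delta\|f\|_\infty\ \text{ on }E^c.$$
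\end{lem}

\begin{proof}
Let $[A,Z]_S$ be the matrix that takes the rows in $S$ from $A$ and the others from $Z$. If $\varphi$ depends on at most $k$ rows, M\"obius inversion gives, for all $A$ and $Z$,
\begin{equation}\label{mob}
\varphi(A)=\sum_{|U|\le k}\ \sum_{S\subseteq U}(-1)^{|U\setminus S|}\varphi([A,Z]_S)=\sum_{|S|\le k}c_S\,\varphi([A,Z]_S),
\end{equation}
because the inner sum vanishes when $U$ contains a row on which $\varphi$ does not depend. The coefficients $c_S$ depend only on $n,k,S$, and $\sum_S|c_S|\le\sum_{j\le k}\binom nj2^j\le\Lambda$.

Let $\mathcal Z(A)$ be the set of those $Z$ for which $[A,Z]_S\notin E$ for all $|S|\le k$. By a union bound, $\gamma(\mathcal Z(A))\ge1/2$ for almost every $A$. Consider the image under $(A,Z)\mapsto[A,Z]_S$ of the signed measure
$$f(A)\,\mathbf 1_E(A)\,\frac{\mathbf 1_{\mathcal Z(A)}(Z)}{\gamma(\mathcal Z(A))}\,\gamma(dA)\,\gamma(dZ).$$
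It is carried by $E^c$, and its variation on a set $F$ is at most $2\|f\|_\infty\int_F\gamma(E\mid A_S)\,d\gamma$. So it has a density $g_S$ with respect to $\gamma$ which vanishes on $E$ and is bounded by $2\delta\|f\|_\infty$. By \eqref{mob}, the function $f'=f\mathbf 1_{E^c}+\sum_Sc_Sg_S$ has the required properties.
\end{proof}

\section{Least singular value $\smin(\X)$}

In this section the dimension is fixed.

\subsection{The main result for $\smin(\X)$}

\begin{thm}\label{lsv}
Let the rows of $\X$ satisfy Assumption \ref{A}, and let $d=n-k+1$. Then
$$\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\X)<\epsilon\big)}{\epsilon^d}>0,\qquad\E\big[\smin(\X)^{-d}\big]=\E\big[\kappa(\X)^d\big]=+\infty.$$
\end{thm}

\begin{proof}
We may assume that $p=\Prob(r\le|X_1|\le R)>0$ for some $0<r<R$, since otherwise $\X=0$. Let $\epsilon<R$ and condition on $X_3,\ldots,X_k$. Then $X_1$ and $X_2$ are still i.i.d.\ with law $\mu$.

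If the conditioned rows are linearly dependent, $\X$ is singular. Otherwise their orthogonal complement $V$ has dimension $d+1$. Split the unit sphere of $V$ into $M\le C_d(R/\epsilon)^d$ Borel sets of diameter less than $\epsilon/R$, and split $V$ into the corresponding cones, assigning the origin to one of them. By the Cauchy--Schwarz inequality, with conditional probability at least $p^2/M$ both $|X_1|$ and $|X_2|$ lie in $[r,R]$ and the projections of $X_1,X_2$ on $V$ lie in the same cone. In this case either $\X$ is singular, or $X_1$ is at distance less than $\epsilon$ from the span of $X_2,\ldots,X_k$. Thus
$$\Prob\big(\smin(\X)<\epsilon,\ \smax(\X)\ge r\big)\ge c\,\epsilon^d,\qquad\forall\,0<\epsilon<R,$$
for some $c>0$. This is the first claim, and the others follow by integrating the tails.
\end{proof}

\subsection{Optimality for gaussian rows}

Let $G$ be a $j\times l$ standard gaussian matrix, $j\le l$. The distance of each row from the span of the others has the law $\chi_{l-j+1}$, and $\smin(G)$ is at least $j^{-1/2}$ times the least of these distances. Hence
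\begin{equation}\label{gauss}
\Prob\big(\smin(G)<x\big)\le j\,(\sqrt j\,x)^{l-j+1},\qquad\forall x>0.
\end{equation}
For $k<n$ and $0<\delta<1$, define
$$s(A)=\min\Big\{1,\min_{|S|=k}\smin(A_S)\Big\},\qquad E_\delta=\Big\{A:\smin(A)<\frac{\delta^2}{7n^3}\,s(A)\Big\}.$$

\begin{lem}\label{cond}
For all $|S|\le k$, we have $\gamma(E_\delta\mid A_S)\le\delta$ a.s.
\end{lem}

\begin{proof}
Condition on $A_S$. After a permutation of the rows and a rotation on the right that depends only on $A_S$,
$$A=\begin{pmatrix}L&0\\G_1&G_2\end{pmatrix}.$$
Here $L$ is square with $\smin(L)\ge s(A)$, and $G_1,G_2$ are standard gaussian; if $S=\emptyset$, only $G_2$ is present. Block inversion gives
$$\|A^{-1}\|\le s(A)^{-1}\Big(1+\|G_2^{-1}\|\,(1+\|G_1\|)\Big).$$
By \eqref{gauss} and Markov's inequality, with probability at least $1-\delta$ we have both $\|G_2^{-1}\|\le2n^{3/2}/\delta$ and $\|G_1\|\le2n/\delta$. The last factor is then at most $7n^3/\delta^2$.
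\end{proof}

\begin{thm}\label{lsvex}
For all $2\le k<n$ there is an $n\times n$ matrix $\X$ with $k$-wise independent standard gaussian rows such that
$$\Prob\big(\smin(\X)<\epsilon\big)\le C_{n,k}\,\epsilon^{n-k+1},\qquad\forall\epsilon>0,$$
and such that $\E[\smin(\X)^{-\alpha}]$ and $\E[\kappa(\X)^\alpha]$ are finite for all $0<\alpha<n-k+1$.
\end{thm}

\begin{proof}
Apply Lemma \ref{remove} with $f=1$, $\delta=1/(2\Lambda)$ and $E=E_\delta$. Then $0\le f'\le2$, and $f'\gamma$ is the law of a matrix $\X$ with $k$-wise independent standard gaussian rows. Almost surely $\smin(\X)\ge\delta^2s(\X)/(7n^3)$. The tail bound now follows from \eqref{gauss} and a union bound over the sets of $k$ rows. It implies the claim on $\smin(\X)^{-\alpha}$. The claim on $\kappa(\X)^\alpha$ follows by H\"older's inequality, since $\|\X\|$ has all moments.
\end{proof}

\section{Condition number $\kappa(\X)$}

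We now turn to bounds that do not depend on the dimension.

\subsection{The main result for $\kappa(\X)$}

\begin{thm}\label{main}
Let the rows of $\X$ satisfy Assumption \ref{A}. Then
$$\Prob\big(\kappa(\X)\le t\big)\le62\,(t/k)^{1/3},\qquad\forall t>0.$$
In particular, $\E[\kappa(\X)]\ge ck$ for an absolute constant $c>0$.
\end{thm}

\begin{proof}
Let $p=\Prob(\kappa(\X)\le t)$. We may assume $p>0$, so that $t\ge1$. A median of $\smax(\X)$, conditionally on $\kappa(\X)\le t$, is positive. We rescale $\X$ so that it equals $1/\sqrt2$. With $\Omega=\{\smax(\X)\le1/\sqrt2\}$ and $\theta=1/(\sqrt2\,t)$, we then have
\begin{equation}\label{median}
\delta:=\Prob(\Omega)\ge p/2,\qquad\Prob\big(\smin(\X)\ge\theta\big)\ge p/2.
\end{equation}
The rest of the proof has three steps.

\emph{1. Discarding a few rows.} Define $h:\R^n\to[0,1]$ by
$$h(x)\,\mu(dx)=\frac1n\sum_{i=1}^n\Prob(X_i\in dx,\ \Omega),$$
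choosing $h(x)=0$ for $|x|>1/\sqrt2$. Let $G=\{h\ge\delta/2\}$. Then
\begin{equation}\label{cov}
n\int_Gxx^T\,d\mu\preceq\frac2\delta\,\E\big[\X^T\X\,\mathbf 1_\Omega\big]\preceq I.
\end{equation}
Let $U$ be the number of rows outside $G$, and let $\beta=\E[U]$. We have $\E[U\mathbf 1_\Omega]=n\int_{G^c}h\,d\mu\le\delta\beta/2$, and $\operatorname{Var}U\le\beta$ by pairwise independence. Hence
$$\delta\beta/2\le\E\big[(\beta-U)\mathbf 1_\Omega\big]\le\sqrt{\delta\beta}.$$
Thus $\beta\le4/\delta\le8/p$, and Chebyshev's inequality gives
\begin{equation}\label{few}
\Prob(U>14/p)\le p/4.
\end{equation}
Let $\X'$ have rows $X_i'=X_i\mathbf 1_G(X_i)$. These rows are bounded and satisfy Assumption \ref{A}. Below, all soft counts are those of $\X'$.

\emph{2. Bounds on the soft counts.} Set
$$\rho=\frac p{40},\qquad\eta=\rho\theta,\qquad u=\frac2{k\eta}\le\frac{114\,t}{kp}.$$
It is enough to prove $p^2\le2032\,u$, because $2032\cdot114<62^3$. So we may assume $u\le1$.

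Both $N_\eta$ and $N_\eta+\rho^2N_\theta$ have the form $Q$ of Theorem \ref{compare}. Indeed, let $b_i$ be block diagonal, with $n$ blocks $(X_i')^T/\eta$, then $n$ blocks $(X_i')^T/\theta$, then a $1\times1$ zero block. If $e_1,\ldots,e_n$ is the canonical basis, the vector
$$v=\big(e_1,\ldots,e_n,\ \tau e_1,\ldots,\tau e_n,\ 5\sqrt{1+\tau^2}\big)$$
gives $Q=N_\eta+\tau^2N_\theta$. By \eqref{cov} we can take $L=1/\eta$. We apply Theorem \ref{compare} with $\tau=\rho$ and with $\tau=0$, subtract, and then use Theorem \ref{growth}:
$$\E\Big[\log\Big(1+\rho^2\frac{N_\theta}{N_\eta}\Big)\Big]\le\rho^2\,\E_0\Big[\frac{N_\theta}{N_\eta}\Big]+4u\le\rho+4u.$$
Since $\log(5/4)>1/5$, it follows that
\begin{equation}\label{ratio}
\Prob\big(N_\eta\le4\rho^2N_\theta\big)\le5\rho+20u.
\end{equation}
Moreover, we always have $N_1\ge n-\|\X'\|_F^2\ge n/2$. As $\eta\le1$, the same two theorems give
\begin{equation}\label{large}
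\E\Big[\frac1{N_\eta}\Big]\le3\,\E_0\Big[\frac1{N_\eta}\Big]\le\frac6n\,\E_0\Big[\frac{N_1}{N_\eta}\Big]\le\frac6{n\eta}\le3u.
\end{equation}

\emph{3. The effect of a gap.} Suppose that $\smin(\X)\ge\theta$. By interlacing, at most $U$ singular values of $\X'$ are below $\theta$. Each of the others satisfies
$$\frac{\eta^2}{\sigma^2+\eta^2}\le2\rho^2\,\frac{\theta^2}{\sigma^2+\theta^2}.$$
Therefore $N_\eta\le25+U+2\rho^2N_\theta$. So at least one of the following holds:
$$U>14/p,\qquad N_\eta\le78/p,\qquad N_\eta\le4\rho^2N_\theta.$$
By \eqref{median}, \eqref{few}, \eqref{ratio} and \eqref{large},
$$\frac p2\le\frac p4+\frac{234\,u}p+\frac p8+20u.$$
This yields $p^2\le2032\,u$, as required. Taking $t=k/124^3$ gives the bound on the expectation.
\end{proof}

\subsection{Optimality for gaussian rows}

In this subsection $k\ge2$ is fixed and $n\to\infty$. Constants may depend on $k$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$.

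\begin{thm}\label{example}
For every $k\ge2$ and every $n\ge n_0(k)$ there is an $n\times n$ matrix $\X_n$ with $k$-wise independent standard gaussian rows such that
$$\E\big[\kappa(\X_n)\big]<\frac2\pi(k+7),\qquad\lim_{n\to\infty}\Prob\Big(\kappa(\X_n)<\frac2\pi(k+7)\Big)=1.$$
\end{thm}

The plan is to move the singular values of a gaussian matrix away from zero while preserving their first even moments. This changes the law of $k$ rows very little, and we then correct the error exactly.

Let $\nu$ be the Marchenko--Pastur law on $[0,4]$, that is, the image of the semicircle law on $[-2,2]$ under squaring. Gauss--Chebyshev quadrature with $2q$ nodes for the semicircle law shows that $\nu$ has the same moments of orders $0,\ldots,2q-1$ as a measure with positive weights at the points
$$x_{j,q}=4\cos^2\frac{j\pi}{2q+1},\qquad j=1,\ldots,q.$$
The smallest point is $x_{q,q}=4\sin^2\frac\pi{4q+2}$. Let $m=2q-1$ be the odd element of $\{k+4,k+5\}$, and fix $K$ such that
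$$\sqrt{x_{1,q}/x_{q,q}}<\cot\frac\pi{4q+2}<K<\frac{4q+2}\pi\le\frac2\pi(k+7).$$

For $\lambda\in\R^n$ put $M_j(\lambda)=\frac1n\sum_i\lambda_i^j$. Given a small constant $c_0>0$, let $\mathcal L$ be the set of all $\lambda\in[0,5]^n$ such that
$$|M_1(\lambda)-1|\le n^{-1/2},\qquad\Big|M_j(\lambda)-\int x^j\,d\nu\Big|\le c_0,\quad1\le j\le m.$$
Since $\nu$ has variance $1$, we may assume that $M_2-M_1^2\ge1/2$ on $\mathcal L$.

\begin{lem}\label{move}
If $c_0$ is small enough and $n$ is large, there is a continuous map $\lambda\mapsto\lambda'$ from $\mathcal L$ to $\mathcal L$ such that $M_j(\lambda')=M_j(\lambda)$ for $j\le m$ and $0<\max_i\lambda_i'\le K^2\min_i\lambda_i'$.
\end{lem}

\begin{proof}
Choose an interval $(a,b)$ containing the $q$ nodes, with $0<a<b<5$ and $b/a\le K^2$. Fix distinct points $y_1,\ldots,y_m$ in it. The map from the $q$ weights and $q$ nodes to the moments of orders $0,\ldots,m$ has nonzero Jacobian at the quadrature measure, since it is a nonzero multiple of a confluent Vandermonde determinant. We can therefore put a small positive weight on each $y_i$ and restore these moments by perturbing the quadrature. This gives a probability measure with finite support in $(a,b)$, with atoms at the $y_i$, and with the first $m$ moments of $\nu$.

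The Jacobian of its moments of orders $1,\ldots,m$ with respect to the positions $y_i$ is a nonzero multiple of a Vandermonde determinant. By the implicit function theorem, for any nearby weights, any nearby moments can be obtained by moving the $y_i$ continuously within $(a,b)$. Round the weights to multiples of $1/n$ with sum one, and prescribe the moments $M_j(\lambda)$. The resulting measure is the empirical measure of the required $\lambda'$.
\end{proof}

Let $O,O'$ be independent Haar orthogonal matrices, and let $\gamma_\lambda$ be the law of $\sqrt n\,O\diag(\lambda)^{1/2}O'$. Put
$$\ell=\log n,\qquad\Delta=\ell^{m+1}n^{-(m-1)/2}.$$

\begin{lem}\label{density}
For large $n$ and $\lambda\in\mathcal L$, a principal $k\times k$ block of $O\diag(\lambda)O^T$ has a continuous density $p_\lambda$. Uniformly over $\lambda\in\mathcal L$ and over the symmetric matrices $B$ with $\max_{i,j}|(B-I)_{ij}|\le\ell/\sqrt n$,
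$$p_{\lambda'}(B)=\big(1+O(\Delta)\big)\,p_\lambda(B).$$
\end{lem}

\begin{proof}
Let $\Gamma$ be a $k\times n$ standard gaussian matrix, and put $W=\Gamma\Gamma^T$ and $V=\Gamma\diag(\lambda)\Gamma^T$. The matrix $W^{-1/2}\Gamma$ is distributed as $k$ rows of $O$ and is independent of $W$. So $W^{-1/2}VW^{-1/2}$ has the law of the block and is independent of $W$. We show below that $(W,V)$ has a continuous density $f_\lambda$. A change of variables then gives
$$p_\lambda(B)=c_{n,k}\,f_\lambda(nI,nB),$$
with $c_{n,k}$ independent of $\lambda$.

We work in the space of pairs of symmetric matrices, of dimension $d=k(k+1)$, with the trace inner product. For $\zeta=(\zeta_1,\zeta_2)$ with small real part, the Laplace transform of $(W,V)$ is
$$\phi_\lambda(\zeta)=\prod_{i=1}^n\det\big(I-2\zeta_1-2\lambda_i\zeta_2\big)^{-1/2}.$$
On a fixed complex ball around $0$, the function $\log\phi_\lambda$ is analytic and is $O(n)$. Its Taylor coefficients of degree $j$ depend on $\lambda$ only through $M_1,\ldots,M_j$. Hence, on a smaller ball,
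\begin{equation}\label{taylor}
|\log\phi_{\lambda'}(\zeta)-\log\phi_\lambda(\zeta)|\le Cn|\zeta|^{m+1}.
\end{equation}
At $0$, the gradient of $\log\phi_\lambda$ is $n(I,M_1I)$ and the Hessian is $nH$, where
$$\langle\xi,H\xi\rangle=\frac2n\sum_i\|\xi_1+\lambda_i\xi_2\|_F^2.$$
As $M_2-M_1^2\ge1/2$, we have $cI\preceq H\preceq CI$. Each term of the sum is at most $C|\xi|^2$, so a fixed proportion of the terms are at least $c'|\xi|^2$. For real $\vartheta,\xi$ with $\vartheta$ small, we have $0\prec I-2\vartheta_1-2\lambda_i\vartheta_2\preceq2I$. Taking the modulus of each determinant, we get
\begin{equation}\label{decay}
\frac{|\phi_\lambda(\vartheta+\mathrm i\xi)|}{\phi_\lambda(\vartheta)}\le\prod_i\big(1+\|\xi_1+\lambda_i\xi_2\|_F^2\big)^{-1/4}\le(1+c|\xi|^2)^{-cn}.
\end{equation}
The same bound holds for $\lambda'$. Fourier inversion now provides the continuous density
$$f_\lambda(x)=\frac{e^{-\langle\vartheta,x\rangle}}{(2\pi)^dn^{d/2}}\int\phi_\lambda\Big(\vartheta+\frac{\mathrm iz}{\sqrt n}\Big)\,e^{-\mathrm i\langle z,x\rangle/\sqrt n}\,dz.$$

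Take $x=(nI,nB)$ and $\vartheta=H^{-1}(0,B-M_1I)$, which is the same for $\lambda$ and $\lambda'$. Then $|\vartheta|=O(\ell/\sqrt n)$ and $\nabla\log\phi_\lambda(\vartheta)=x+O(\ell^2)$. For $|z|\le\ell$, Taylor's formula shows that the integrand equals
$$\phi_\lambda(\vartheta)\exp\Big(-\tfrac12\langle z,Hz\rangle+O(\ell^3/\sqrt n)\Big).$$
By \eqref{decay}, the region $|z|>\ell$ contributes a negligible multiple of $\phi_\lambda(\vartheta)$. So the integral is at least $c\,\phi_\lambda(\vartheta)$. When $\lambda$ is replaced by $\lambda'$, \eqref{taylor} shows that $\phi_\lambda(\vartheta)$, and the integrand on $|z|\le\ell$, are multiplied by $1+O(\Delta)$. The integral thus changes by $O(\Delta)\,\phi_\lambda(\vartheta)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
\emph{1. An approximate solution.} Let $\mathcal T$ be the set of matrices $A$ such that
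$$\big|(AA^T/n-I)_{ij}\big|\le\ell/\sqrt n,\qquad\forall i,j,$$
and let $\mathcal T_S$ be defined by the same condition for $i,j\in S$ only. We claim that, uniformly for $\lambda\in\mathcal L$ and $|S|=k$, the conditional probability $\gamma_\lambda(\mathcal T^c\mid A_S)$ is negligible on $\mathcal T_S$.

Indeed, the entries of $AA^T/n$ are $o_i^T\diag(\lambda)o_j$, where $o_i$ are the rows of $O$. Let $j\notin S$. Condition on $O'$, on the rows of $O$ in $S$ and, if $i\ne j$, on $o_i$. This determines $A_S$ and leaves $o_j$ uniform on the unit sphere of a subspace of codimension at most $k+1$. The entry is a $10$-Lipschitz function of $o_j$, with mean $0$ if $i\ne j$ and $1+O(n^{-1/2})$ if $i=j$. Concentration on the sphere bounds the probability that it violates the condition by $Ce^{-c\ell^2}$. A union bound proves the claim.

Now let $\lambda$ be the ordered vector of eigenvalues of $AA^T/n$ under $\gamma$, so that $\gamma$ is the average of $\gamma_\lambda$. The set $F=\{\lambda\notin\mathcal L\}\cup\mathcal T^c$ has negligible $\gamma$-measure. This follows from the Marchenko--Pastur theorem, gaussian concentration for $\|A\|$ and for Lipschitz linear statistics of the singular values (see \cite{AGZ}), and Bernstein's inequality for $\|A\|_F^2$ and for the entries of $AA^T$. Define the measures
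$$\alpha=\E\big[\mathbf 1_{\mathcal L}(\lambda)\,\gamma_{\lambda'}(\,\cdot\cap\mathcal T)\big],\qquad\alpha_0=\E\big[\mathbf 1_{\mathcal L}(\lambda)\,\gamma_\lambda(\,\cdot\cap\mathcal T)\big]=\mathbf 1_{F^c}\,\gamma.$$
By Lemma \ref{move}, $\alpha$ is carried by $\{\kappa\le K\}$.

By right invariance, the law of $A_S$ given $A_SA_S^T$ is the same under $\gamma_\lambda$ and $\gamma_{\lambda'}$. So Lemma \ref{density} and the claim show that, for $|S|=k$, the $S$-marginal of $\alpha$ lies between $1-C\Delta$ and $1+C\Delta$ times that of $\alpha_0$. Since $\alpha_0\le\gamma$, the $S$-marginal of $\alpha-\alpha_0$ has a density $g_S$ with respect to that of $\gamma$, and $|g_S|\le C\Delta$. Integrating out rows extends this to all $|S|\le k$.

\emph{2. The exact correction.} Put
$$h=\sum_{|U|\le k}h_U,\qquad h_U=\sum_{S\subseteq U}(-1)^{|U\setminus S|}g_S.$$
Each $h_U$ is $O(\Delta)$ and integrates to zero in each row of $U$. Hence $\E_\gamma[h\mid A_S]=g_S$ for $|S|\le k$. Let $r$ be an even integer and expand $\E_\gamma[h^r\mid A_S]$. The term indexed by $U_1,\ldots,U_r$ vanishes if some index outside $S$ belongs to exactly one of these sets. Only $O_r(n^{kr/2})$ terms remain. As $m\ge k+4$,
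$$\E_\gamma[h^r\mid A_S]\le C_r\,(n^{k/2}\Delta)^r\le C_r\,(\ell^{m+1}n^{-3/2})^r.$$
Set $\epsilon=n^{-5/4}$ and $\delta=\epsilon/(4\Lambda^2)$. Since $r$ is arbitrary, $\gamma(|h|>\epsilon/2\mid A_S)$ is uniformly negligible. By Lemma \ref{cond}, for large $n$ the set
$$E=E_{\delta/2}\cup\{|h|>\epsilon/2\}$$
satisfies $\gamma(E\mid A_S)\le\delta$ for all $|S|\le k$.

Let $f=\mathbf 1_F+\epsilon-h$. For $|S|\le k$, the signed measure $\alpha+f\gamma$ has the same $S$-marginal as $(1+\epsilon)\gamma$. Moreover $\|f\|_\infty\le\Lambda$ for large $n$. Lemma \ref{remove} replaces $f$, without changing these marginals, by a function $f'$ that vanishes on $E$ and differs from $f$ by at most $\epsilon/2$ elsewhere. Therefore
$$0\le f'\le(\mathbf 1_F+2\epsilon)\,\mathbf 1_{E^c}.$$
Thus $(\alpha+f'\gamma)/(1+\epsilon)$ is a probability measure under which any $k$ rows are independent standard gaussian vectors. Let $\X_n$ have this law. Then
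$$\Prob\big(\kappa(\X_n)>K\big)\le\gamma(F)+2\epsilon\longrightarrow0.$$

\emph{3. The expectation.} On $E^c$ we have $\kappa(A)\le n^C\|A\|/s(A)$. By \eqref{gauss}, $\E_\gamma[s^{-4}]=O(n^k)$. So the Cauchy--Schwarz inequality gives $\int_{E^c}\kappa^2\,d\gamma\le n^{C'}$ for some $C'$. We also use the bound $\gamma(\kappa>t)\le Cn/t$, valid for all $t>0$ with an absolute constant \cite{CD}. Splitting at the level $n^{C'}$, we get
$$\int_{E^c}\kappa\,d\gamma\le\int_0^{n^{C'}}\min(1,Cn/t)\,dt+1=O(n\log n).$$
In conclusion,
$$\E\big[\kappa(\X_n)\big]\le K+\big(\gamma(F)\,n^{C'}\big)^{1/2}+O(\epsilon\,n\log n)=K+o(1),$$
and $K<\frac2\pi(k+7)$.
\end{proof}

The same quadrature shows that the slope $2/\pi$ cannot be lowered in the second assertion of Theorem \ref{example}.

\begin{prop}\label{slope}
Fix $k\ge3$ and $0<t<\frac2\pi(k-2)$. For $n\ge k$, let $\X_n$ be any $n\times n$ matrix with $k$-wise independent standard gaussian rows. Then
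$$\liminf_{n\to\infty}\Prob\big(\kappa(\X_n)>t\big)>0.$$
\end{prop}

\begin{proof}
Let $\nu_n$ be the empirical law of the eigenvalues of $\X_n\X_n^T/n$, whose extremes we call $\lambda_{\min}$ and $\lambda_{\max}$. The $j$-th moment of $\nu_n$ has order at most $j$, and under $\gamma$ it converges in $L^2$ to that of $\nu$ \cite{AGZ}. So, for a polynomial $\varphi$, the expectation of $\int\varphi\,d\nu_n$ tends to $\int\varphi\,d\nu$ if $\deg\varphi\le k$. If $\deg\varphi\le k/2$, then $\int\varphi\,d\nu_n$ also converges to this limit in probability.

Let now $q=\lceil k/2\rceil$ and $r=\lfloor(k+2)/4\rfloor$. We have $2r+1\ge(k+1)/2$, and $\cos x\ge1-3x/(2\pi)$ on $[0,\pi/3]$. Hence
$$\sqrt{\frac{x_{1,r}}{x_{q,q}}}\ge\Big(1-\frac3{k+1}\Big)\frac{2k+2}\pi=\frac2\pi(k-2).$$
Choose $a>x_{q,q}$ and $b<x_{1,r}$ with $b/a>t^2$, and put
$$\varphi(x)=(a-x)\prod_{j=1}^{q-1}(x-x_{j,q})^2,\qquad\psi(x)=(x-b)\prod_{j=2}^r(x-x_{j,r})^2.$$
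Their degrees are $2q-1\le k$ and $2r-1\le k/2$. By quadrature, both have positive integral against $\nu$. Since $\psi\le0$ on $[0,b]$, we get $\Prob(\lambda_{\max}>b)\to1$. Since $\varphi\le C\mathbf 1_{[0,a)}$ on $[0,\infty)$, we get $\liminf_n\Prob(\lambda_{\min}<a)>0$. On the intersection of these two events, $\kappa(\X_n)>t$.
\end{proof}

\section{Final remarks}

Let $\kappa_{n,k}$ be the infimum of $\E[\kappa(\X)]$ over all matrices whose rows satisfy Assumption \ref{A}. By \cite{GM}, $\kappa_{n,n}=+\infty$. Theorems \ref{lsvex}, \ref{main} and \ref{example} give
$$ck\le\kappa_{n,k}<+\infty\quad\text{for }2\le k<n,\qquad\qquad\kappa_{n,k}<\frac2\pi(k+7)\quad\text{for }n\ge n_0(k).$$
So full independence is the only level of $k$-wise independence that forces an infinite mean, and no lower bound valid in all dimensions can grow faster than linearly in $k$.

The lower bound is uniform in $n$ and $k$, but we have proved the matching upper bound only for $n\ge n_0(k)$, and we have not estimated $n_0(k)$. We do not know whether $\kappa_{n,k}=O(k)$ throughout the range $k<n$. Nor do we know whether non-gaussian rows can achieve a slope smaller than $2/\pi$. The constant $62$ and the exponent $1/3$ in Theorem \ref{main} are not claimed to be optimal.

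\end{document}
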